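# Optimal Feedback Codes with a Deadline for the RLL Input-Constrained Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The labelling schemes for the runlength limited (RLL) binary erasure channel with feedback never err, but they run for an unbounded time. We ask what can be guaranteed by a fixed deadline. For all $0\le d<k\le\infty$ and all $n,t$, we show that the largest $(d,k)$-RLL feedback code of length $n$ that corrects any $t$ erasures has exactly as many messages as there are $(d,k)$-RLL words of length $n-t-(d-1)^+\lfloor t/2\rfloor$. One queue-based scheme is optimal for all $t$ simultaneously.

For the $(d,\infty)$ constraint with $d\ge1$ and independent erasures of probability $0<\epsilon<1$, we also determine the reliability function at every positive rate and every fixed list size. Under unique decoding, its zero-rate limit is $\frac{2}{d+1}\log\frac1\epsilon$. The formula involves a Gallager function, which in general is a limit with an explicit error bound. We reduce this function to a $(d+1)$-parameter problem when $d\le2$, and for every $d$ when $\epsilon$ is close enough to $1$.

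## I. Introduction

Recording systems commonly restrict their inputs by a $(d,k)$-RLL constraint: two 1s must have at least $d$ 0s between them, and no run of 0s may be longer than $k$ [1]. We study such inputs on a binary erasure channel (BEC) whose outputs are fed back to the encoder, causally and without noise.

Work on this model has concentrated on its capacity. Sabag, Permuter and Kashyap [2] found it for the $(1,\infty)$ constraint, and Peled, Sabag and Permuter [3] for the $(0,k)$ constraints. Both papers label the still-possible messages with 0s and 1s until only one remains. Rameshwar and Kashyap [4], [5] treated the $(d,\infty)$ constraint. The scheme proposed in [5] cycles through $d+1$ staggered labellings during a burst of erasures, and leads to the expression
$$U(\vec\delta)=\frac{\bar\epsilon\sum_{j=0}^d\epsilon^jh_b(\delta_j)}{\sum_{j=0}^d\epsilon^j+d\bar\epsilon\sum_{j=0}^d\epsilon^j\delta_j},\qquad \delta_j\ge0,\quad\sum_j\delta_j\le1 .$$

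Staggering keeps every channel use informative only while at least $d+1$ messages remain. Two messages can differ in at most two of any $d+1$ consecutive uses. This has no effect on capacity, but it matters when transmission must end on time. We therefore ask how much time an erasure costs under an RLL constraint.

For $d\ge1$, the answer is that successive erasures cost alternately $1$ and $d$ channel uses. If $N(n)$ counts the $(d,k)$-RLL words of length $n$, then the largest feedback code of length $n$ that corrects $t$ erasures has size
$$M^*(n,t)=N\bigl(n-t-(d-1)^+\lfloor t/2\rfloor\bigr),\qquad 0\le d<k\le\infty .$$
The upper bound is of Singleton type [6]. Our main contribution is a scheme that meets it for all parameters. For random erasures and $k=\infty$, we show that the same scarcity of 1s determines the reliability function: it caps the Gallager function and has no other effect.

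Feedback coding against a bounded number of channel faults goes back to Berlekamp [7], and is equivalent to search with unreliable answers [8]. In that language, our problem is a search in which $t$ answers may be withheld, and each item must rest for $d$ rounds after a test but may not go untested for more than $k$. Bounds for RLL error-control codes without feedback appear in [9]. The fixed-length feedback reliability of unconstrained memoryless channels is the subject of a recent preprint of Zong [10]. We know of no earlier determination of the optimal code size, or of the reliability function at all rates, under an RLL constraint.

From [5] we use only the idea of staggering and the finite-state machine. The capacity formula $\max U(\vec\delta)$ stated there cannot hold for large $d$ (see the remark closing Appendix A), and no result below depends on it.

Section II sets up the problem and Section III states the results. Section IV gives the optimal scheme and its converse. Section V treats random erasures, and Section VI lists open questions.

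## II. Notation and Preliminaries

### A. Notation

We write $[M]=\{1,\dots,M\}$, $y^i=(y_1,\dots,y_i)$, $\bar\alpha=1-\alpha$ and $x^+=\max\{x,0\}$. The binary entropy function is $h_b$, and $\log$ has base 2. We put $\Delta_d=\{\vec\delta\in[0,1]^{d+1}:\sum_{j=0}^d\delta_j\le1\}$.

Fix $0\le d<k\le\infty$. A binary word is *admissible* if any two of its 1s are separated by at least $d$ 0s and it has no run of more than $k$ 0s. Let $N(n)$ be the number of admissible words of length $n$, with $N(n)=1$ for $n\le0$. The noiseless capacity is $\kappa=\lim\frac1n\log N(n)$.

### B. Problem Definition

Each output $y_i\in\mathcal Y=\{0,?,1\}$ is either the input $x_i$ or the erasure symbol $?$.

**Definition II.1.** A *feedback code* of length $n$ and size $M$ consists of maps $f_i:[M]\times\mathcal Y^{i-1}\to\{0,1\}$, $i\in[n]$, such that the word $(f_i(m,y^{i-1}))_{i\in[n]}$ is admissible for all $m$ and $y^{n-1}$. The *survivors* after $y^i$ form the set
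$$\mathcal M_i=\{m: y_j\in\{f_j(m,y^{j-1}),?\}\text{ for all }j\le i\}.$$
The code *corrects $t$ erasures* if $|\mathcal M_n|\le1$ whenever $y^n$ contains at most $t$ erasures. The largest size of such a code is $M^*(n,t)$.

Every admissible word has an admissible extension. It therefore suffices to specify the inputs of the survivors, and only while there are at least two of them.

By *random erasures* we mean the setting in which $k=\infty$, $d\ge1$, the message is uniform, and symbols are erased independently with probability $\epsilon\in(0,1)$. Let $P_L(n,M)$ be the least probability, over all codes and decoders, that a decoded list of size $L$ misses the message. Given $Y^i$, the message is uniform on $\mathcal M_i$. Hence the best decoder for a given code fails with probability between $\frac1{L+1}\Pr(|\mathcal M_n|>L)$ and $\Pr(|\mathcal M_n|>L)$. The *reliability function* is
$$E^{(L)}(R)=\lim_{n\to\infty}-\tfrac1n\log P_L(n,\lceil2^{nR}\rceil).$$
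We shall show that this limit exists.

### C. Counting Admissible Words

For $r\ge0$, let $A(r)$ be the number of words $x^r$ such that $1x^r$ is admissible. Put $A(-1)=1$, and $A(r)=0$ for $r\le-2$. Then $A$ is nondecreasing on $\mathbb Z$, and $A(r)=1$ for $-1\le r\le d$. Sorting words by the position $j$ of their first 1 gives
$$N(n)=\sum_{j=1}^{k+1}A(n-j)\quad(n\ge0),\qquad A(r)=\sum_{j=d+1}^{k+1}A(r-j)\quad(r\ge d).\tag{1}$$
In each sum, the term $A(-1)$ occurs exactly when the all-zero word is allowed. We also have
$$A(r)\le\sum_{j=j_0}^{k+1}A(r-j)\qquad\text{for } r\ge0,\ \ 1\le j_0\le1+\min\{d,r\}.\tag{2}$$
For $r\ge d$ this follows from (1). For $r<d$ the term $j=r+1$ suffices.

### D. Strategies and the Gallager Function

This subsection concerns random erasures. A *tree* of depth $n$ is a feedback code of length $n$ with one message. A *strategy* is a probability distribution on trees.

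For a given strategy, let $\mu(y^i)$ be the total probability of the trees that survive $y^i$. If the transmitted tree is drawn from the strategy, then $\Pr(Y^n=y^n)=\omega(y^n)\mu(y^n)$, where $\omega(y^n)=\epsilon^e\bar\epsilon^{\,n-e}$ and $e$ counts the erasures in $y^n$. For $\rho\ge0$, define
$$Z_n(\rho)=\min\sum_{y^n}\omega(y^n)\mu(y^n)^{1+\rho}=\min\mathbb E[\mu(Y^n)^\rho],\qquad E_0(\rho)=\lim_{n\to\infty}-\tfrac1n\log Z_n(\rho).$$
The minimum, taken over strategies, is a finite-dimensional convex program. This is Gallager's function for code trees (cf. [11]), specialized to the BEC.

**Lemma II.1.** *The limit $E_0(\rho)$ exists, and for every $n\ge1$,*
$$nE_0(\rho)\le-\log Z_n(\rho)\le(n+d)E_0(\rho).\tag{3}$$
*The function $E_0$ is continuous and nondecreasing, satisfies $0\le E_0(\rho)\le\min\{\rho\kappa,\log\frac1\epsilon\}$, and tends to $\log\frac1\epsilon$ as $\rho\to\infty$.*

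*Proof.* Conditioned on surviving $y^n$, the remaining parts of the trees again form a strategy. Thus $Z_{n+m}\ge Z_nZ_m$, and subadditivity gives the limit and the left side of (3). Concatenating $j$ independent copies of a strategy, each followed by $d$ 0s, gives $Z_{j(n+d)}\le Z_n^j$ and hence the right side.

The all-erasure output shows that $Z_n\ge\epsilon^n$, so $E_0\le\log\frac1\epsilon$. By (3), the convergence is then uniform in $\rho$. Continuity and monotonicity therefore pass to the limit.

Each erasure pattern allows at most $N(n)$ outputs, so
$$\mathbb E[1/\mu(Y^n)]\le N(n).\tag{4}$$
Jensen's inequality gives $Z_n\ge N(n)^{-\rho}$, whence $E_0(\rho)\le\rho\kappa$.

Finally, take the uniform distribution on the $d+1$ shifts of the periodic sequence $10^d10^d\cdots$. One unerased symbol already makes $\mu\le\frac d{d+1}$, so $Z_n\le\epsilon^n+(\frac d{d+1})^\rho$. Use (3), and let $\rho\to\infty$ and then $n\to\infty$. ∎

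## III. Main Results

### A. Worst-Case Erasures

Define $g(t)=t+(d-1)^+\lfloor t/2\rfloor$.

**Theorem III.1.** *For all $0\le d<k\le\infty$, $n\ge1$ and $t\ge0$,*
$$M^*(n,t)=N(n-g(t)).$$
*Moreover, for each $n_0\ge1$ there is one encoder for $N(n_0)$ messages with the following property. For every $t$, the message is determined by time $n_0+g(t)$ if at most $t$ erasures have occurred by then.*

The proof is in Section IV. For example, under the $(2,\infty)$ constraint at length $12$, the optimal sizes for $t=0,1,\dots,8$ are $129,88,41,28,13,9,4,3,1$. Taking logarithms in the theorem gives the optimal rate.

**Corollary III.1.** *For $0\le d<k\le\infty$ and $0\le\tau\le1$,*
$$\lim_{n\to\infty}\tfrac1n\log M^*(n,\lfloor\tau n\rfloor)=\kappa\left(1-\tau\max\left\{1,\tfrac{d+1}2\right\}\right)^+.$$

*Remark.* Let $k=\infty$. An encoder that knows each erasure in advance can send a 0 there, and so conveys $N(n-t)$ messages. For $d=2$ and small $\epsilon$, such knowledge does not increase the Shannon capacity [4]. In the worst case, it raises the tolerable fraction of erasures from $2/3$ to $1$.

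### B. Random Erasures

For a list size $L\ge1$, put
$$\lambda=\min\{L+1,d+1\},\qquad\Gamma_L=\frac{\lambda}{d+1}\log\frac1\epsilon .$$

**Theorem III.2.** *Let $k=\infty$, $d\ge1$ and $0<\epsilon<1$. For all $L\ge1$ and $R>0$,*
$$E^{(L)}(R)=\sup_{\rho\ge0}\bigl[\min\{E_0(\rho),\Gamma_L\}-\rho R\bigr].\tag{5}$$

The proof is in Section V. On the unconstrained BEC, repeating each bit until it is received attains the sphere-packing exponent at all rates. Here the corresponding expression is $E_{\rm sp}(R)=\sup_{\rho\ge0}[E_0(\rho)-\rho R]$.

**Corollary III.2.** *In the setting of Theorem III.2:*

1. *$\lim_{R\downarrow0}E^{(L)}(R)=\Gamma_L$, and $E^{(L)}=E_{\rm sp}$ at all positive rates if and only if $L\ge d$.*
2. *For $0<R<\kappa$ and $\tau=\frac2{d+1}(1-R/\kappa)$,*
$$\tau\log\tfrac1\epsilon-h_b(\tau)\le E^{(1)}(R)\le\tau\log\tfrac1\epsilon .$$

*Proof.* By Lemma II.1, the zero-rate limits of $E^{(L)}$ and $E_{\rm sp}$ are $\Gamma_L$ and $\log\frac1\epsilon$. These differ if $L<d$. If $L\ge d$, the cap in (5) has no effect.

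The upper bound in part 2 follows from (5) and $E_0(\rho)\le\rho\kappa$. For the lower bound, Theorem III.1 gives codes of rate at least $R$ that correct $t=\tau n-o(n)$ erasures. They fail with probability at most $\binom n{t+1}\epsilon^{t+1}$. ∎

Inequality (3) determines $E_0$ to within $\frac dn\log\frac1\epsilon$ for every $d$ and $\epsilon$. In several cases the limit can be removed. For $\rho>0$ and $\vec\delta\in\Delta_d$, let
$$\Phi(w,\vec\delta)=(\epsilon w)^{d+1}+\bar\epsilon w\sum_{j=0}^d(\epsilon w)^j\left(\bar\delta_j^{\,1+\rho}+w^d\delta_j^{1+\rho}\right).$$
The minimum of $\Phi$ over $\Delta_d$ is continuous and strictly increasing in $w$. It is below $1$ at $w=1$ and above $1$ at $w=1/\epsilon$. Let $w_\rho\in(1,1/\epsilon)$ be the point where it equals $1$.

**Proposition III.1.** *In the setting of Theorem III.2, $E_0(\rho)\le\log w_\rho$ for all $\rho>0$. Equality holds for all $\rho>0$ if $d\in\{1,2\}$, or if*
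$$(\epsilon^{-d}-1)\ln d\le2(d+1)^{-3}.\tag{6}$$
*For $d=1$, the number $w_\rho$ solves $\epsilon w+\bar\epsilon w(1+w^{-1/\rho})^{-\rho}=1$.*

The proof is in Appendix A. The equation $\Phi=1$ is a Rényi analogue of the expression in [5]: setting $w=2^{\rho C}$ and expanding to first order in $\rho$ gives $C=U(\vec\delta)$.

## IV. Optimal Feedback Coding Scheme

Fix $n_0\ge1$ and take $N(n_0)$ messages. The survivors are kept in a queue, ordered by the time of their most recent 1. Those that have not yet sent a 1 come first. A survivor is *ready* at time $i$ if it sent no 1 at times $i-d,\dots,i-1$. The ready survivors thus form a front segment of the queue.

Let $e_i$ be the number of erasures in $y^{i-1}$, and define the *horizon*
$$H_i=n_0+g(e_i).$$
Both terminals can compute the queue and the horizon from the outputs.

> **Algorithm 1.** For $i=1,2,\dots$, as long as $|\mathcal M_{i-1}|\ge2$:
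>
> 1. Give the label 1 to the first $A(H_i-i)$ ready survivors, or to all ready survivors if there are fewer. Give the label 0 to the other survivors.
> 2. Transmit the label of the true message.
> 3. If $y_i\ne{?}$, delete the survivors whose label differs from $y_i$. If $y_i={?}$, move those labelled 1 to the back of the queue.
>
> When one survivor remains, the decoder outputs it.

Without erasures, this is enumerative coding [12]. In general it is an earliest-due-date schedule, and the invariant below is the familiar scheduling condition that the work due by each time fits into the service available by then. The only properties of $g$ that we need are $g(0)=0$ and
$$g(e+1)\ge g(e)+1,\qquad g(e+2)\ge g(e)+d+1.\tag{7}$$

Assume for now that $k<\infty$. A survivor whose last 1 was sent at time $s$ is *due* at time $s+k+1$, where $s=0$ if it has sent none. Let $K_i(v)$ be the number of members of $\mathcal M_{i-1}$ that, just before step $i$, are due at or before time $v$. Put
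$$B_i(v)=\sum_{u=i}^{v}A(H_i-u),$$
an empty sum being zero.

**Lemma IV.1.** *If $|\mathcal M_{i-1}|\ge2$, then $H_i\ge i$ and*
$$K_i(v)\le B_i(v)\quad\text{for all }v\ge i-1.\tag{8}$$

*Proof.* We use induction on $i$. For $i=1$, we have $H_1=n_0\ge1$. All messages are due at time $k+1$, and $B_1(k+1)=N(n_0)$ by (1).

Suppose that the lemma holds up to time $i$ and that step $i$ is performed. It suffices to prove (8) at time $i+1$. Indeed, if $H_{i+1}\le i$, then $B_{i+1}(v)\le A(-1)=1$ for all $v$, so (8) leaves at most one survivor. There are three cases.

*Case 1: $y_i=1$.* At most $A(H_i-i)$ messages survive, and all are due at time $i+k+1$. By (2) with $j_0=1$, we have $A(H_i-i)\le B_{i+1}(i+k+1)$.

*Case 2: $y_i\ne1$, and exactly $A(H_i-i)$ survivors were labelled 1.* These had the earliest due times. They are now either deleted or due at time $i+k+1$. Hence, for $i\le v\le i+k$,
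$$K_{i+1}(v)=\bigl(K_i(v)-A(H_i-i)\bigr)^+\le\sum_{u=i+1}^vA(H_i-u)\le B_{i+1}(v).$$
Now let $v>i+k$. Before step $i$, every survivor was due by time $i+k$. If $y_i=0$, it follows that $K_{i+1}(v)=K_{i+1}(i+k)$, which we have just bounded. If $y_i={?}$, then $H_{i+1}\ge H_i+1$ by (7), and
$$K_{i+1}(v)=K_i(i+k)\le B_i(i+k)\le B_{i+1}(i+k+1)\le B_{i+1}(v).$$

*Case 3: $y_i\ne1$, and fewer than $A(H_i-i)$ survivors were labelled 1.* Then every ready survivor was labelled 1. So every member of $\mathcal M_i$ sent its last 1 at a time in $[i-d,i]$.

Fix $v$ with $K_{i+1}(v)>0$. Let $s_1<\dots<s_p$ be the distinct times at which the messages counted by $K_{i+1}(v)$ sent their last 1. Then
$$i+1\le s_1+d+1,\qquad s_p+k+1\le v,\qquad K_{i+1}(v)\le\sum_{l=1}^pA(H_{s_l}-s_l).\tag{9}$$
Write $H=H_{i+1}$, and note that $H\ge H_i\ge i$.

If $p=1$, apply (2) with $r=H-s_1$ and $j_0=i+1-s_1$. This gives
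$$A(H_{s_1}-s_1)\le A(H-s_1)\le B_{i+1}(s_1+k+1)\le B_{i+1}(v).$$

Suppose that $p\ge2$. The times $s_l$ lie in a window of $d+1$ uses, so no survivor sent a 1 at two of them. At each $s_l$, therefore, one member of $\mathcal M_i$ sent a 1 and another sent a 0. Thus every $y_{s_l}$ is an erasure.

For $l<p$, the erasures at $s_l$ and $s_p$ give $H\ge H_{s_l}+d+1$ by (7). Hence
$$A(H_{s_l}-s_l)\le A\bigl(H-(s_l+d+1)\bigr),\qquad l<p.\tag{10}$$
The induction hypothesis gives $H_{s_{p-1}}\ge s_{p-1}$, so $H-s_{p-1}-1\ge d$. By monotonicity and (1),
$$A(H_{s_p}-s_p)\le A(H-s_{p-1}-1)=\sum_{u=s_{p-1}+d+2}^{s_{p-1}+k+2}A(H-u).\tag{11}$$
The right sides of (10) and (11) consist of terms $A(H-u)$ with distinct indices $u$. These indices lie in $[s_1+d+1,\,s_p+k+1]$, which is contained in $[i+1,v]$ by (9). Summing gives $K_{i+1}(v)\le B_{i+1}(v)$. ∎

Inequalities (10) and (11) explain the form of $g$. Two erasures buy enough time for each older erased group to be repeated $d+1$ uses later. The newest group is spread over the uses that follow.

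**Lemma IV.2.** *For $0\le d<k\le\infty$, Algorithm 1 produces admissible inputs. If at most $t$ of the first $n=n_0+g(t)$ symbols are erased, it stops by time $n$.*

*Proof.* Let $k<\infty$. Only ready survivors send a 1, so the $d$-constraint holds. By (8) with $v=i-1$, no survivor is overdue at step $i$. The survivors due at time $i$ are ready and stand at the front of the queue. By (8) with $v=i$, there are at most $A(H_i-i)$ of them. All of them are therefore labelled 1, so the $k$-constraint holds.

If $e_{n+1}\le t$, then $H_{n+1}\le n$, and Lemma IV.1 gives $|\mathcal M_n|\le1$.

For $k=\infty$, any fixed number of steps involves only $N(n_0)$ and finitely many values of $A$. These steps coincide with those of the algorithm for every sufficiently large finite $k$. ∎

We now prove the matching upper bound.

**Lemma IV.3.** *$M^*(n,t)\le N(n-g(t))$.*

*Proof.* Suppose that $M>N(n-g(t))$. If none of the first $(n-g(t))^+$ symbols is erased, some two messages produce the same inputs during that time. From then on, erase exactly those uses at which the inputs of these two messages differ. Both messages survive to time $n$.

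At most $g(t)$ uses are involved. If $d=0$, this is $t$. If $d\ge1$, then $g(t)=(d+1)\lfloor t/2\rfloor+(t\bmod2)$. Each message sends at most one 1 in any $d+1$ consecutive uses, so at most $2\lfloor t/2\rfloor+(t\bmod 2)=t$ symbols are erased. In either case, the code does not correct $t$ erasures. ∎

Theorem III.1 follows from Lemma IV.3 and from Lemma IV.2 with $n_0=n-g(t)$. When $n\le g(t)$, the lower bound $M^*\ge1$ is trivial.

## V. The Reliability Function

In this section $k=\infty$, $d\ge1$ and $0<\epsilon<1$. Let $F(R)$ denote the right side of (5). It is nonnegative, bounded and convex, and hence continuous on $(0,\infty)$.

The scheme first shrinks the set of survivors to a bounded size and then resolves it. This two-phase structure is standard, and also appears in [2], [10].

**Lemma V.1.** *For $R>0$, $\ \liminf_n-\frac1n\log P_L(n,\lceil2^{nR}\rceil)\ge F(R)$.*

*Proof.* Fix $\rho>0$ and $0<\theta<\min\{E_0(\rho),\Gamma_L\}$. It suffices to achieve the exponent $\theta-\rho R$.

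Choose $\ell$ with $2^{\theta(\ell+d)}Z_\ell(\rho)<1$. Let $\pi$ be an optimal strategy of depth $\ell$, and let $W$ be the number of trees of that depth. Choose an integer $M_0$ so large that
$$2^{\theta(\ell+d)}\sum_{y^\ell}\omega(y^\ell)\bigl(\mu(y^\ell)+W/M_0\bigr)^{1+\rho}\le1.\tag{12}$$

*First phase.* While there are $m\ge M_0$ survivors, assign trees to them so that each tree $f$ is used at most $m\pi(f)+1$ times. Transmit for $\ell$ uses, and then send $d$ 0s.

An output $y^\ell$ leaves $m'\le m\mu(y^\ell)+W$ survivors, and has probability $\omega(y^\ell)m'/m$. By (12), the process $2^{\theta i}|\mathcal M_i|^\rho$, observed at the ends of blocks, is a supermartingale. Since $|\mathcal M_i|\ge1$, the duration $T_1$ of this phase satisfies $\mathbb E\,2^{\theta T_1}\le M^\rho$.

*Second phase.* While more than $L$ messages survive, pick $\lambda$ of them and use frames of length $d+1$. The $j$th chosen message sends a 1 in position $j$ of each frame. All other inputs are 0. As soon as one of these $\lambda$ positions is unerased, a survivor is eliminated. The round then ends with the rest of that frame and one all-zero frame.

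Independently of the past, a frame has all $\lambda$ positions erased with probability $\epsilon^\lambda=2^{-(d+1)\Gamma_L}$. Since $\theta<\Gamma_L$, the length $T$ of a round satisfies $c_1:=\mathbb E\,2^{\theta T}<\infty$. There are at most $M_0$ rounds. Markov's inequality, applied to the total duration, gives
$$\Pr(|\mathcal M_n|>L)\le c_1^{M_0}M^\rho2^{-\theta n}.\qquad∎$$

The converse follows the idea of the straight-line bound [7], [13]: first keep many messages alive, and then confuse a few of them. Change-of-measure converses with feedback appear in [10], [14]. We do not know that $E_0$ is concave, so we choose both the tilt and the time reserved for the final stage separately in each block.

Fix $0<R'<R$ and $\ell\ge1$. Put $\ell'=\ell+d$ and $\sigma_{\max}=\max\{\ell',\ell/R'\}$.

**Lemma V.2.** *Consider any strategy of depth $\ell$, with output law $P$, and let $J=-\log\mu(Y^\ell)$. There are a law $V$ with the same support as $P$ and a number $\sigma\in[\ell',\sigma_{\max}]$ such that*
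$$\mathbb E_VJ\le\sigma R',\qquad D(V\|P)+(\sigma-\ell')\Gamma_L\le\sigma F(R').\tag{13}$$
*Under $V$, the second moments of $J$ and $\log(V/P)$ are bounded in terms of $\ell$ and $\epsilon$ alone.*

*Proof.* Let $\Lambda(\rho)=-\log\mathbb E_P2^{-\rho J}$ and $V_\rho=P\,2^{\Lambda(\rho)-\rho J}$. Then $\Lambda$ is concave, and
$$\Lambda'(\rho)=\mathbb E_{V_\rho}J,\qquad D(V_\rho\|P)=\Lambda(\rho)-\rho\Lambda'(\rho).$$
By (3), $\Lambda(\rho)\le\ell'E_0(\rho)$. By (4), $\Lambda'(0)\le\ell$. Also $\Lambda\le\ell\log\frac1\epsilon$, so $\Lambda'(\rho)\to0$ as $\rho\to\infty$.

Let $\rho_1$ be the least $\rho\ge0$ with $\Lambda'(\rho)\le\ell'R'$. Let $\rho_2=\inf\{\rho:E_0(\rho)\ge\Gamma_L\}\in(0,\infty]$. Take
$$\rho=\min\{\rho_1,\rho_2\},\qquad V=V_\rho,\qquad\sigma=\max\{\ell',\Lambda'(\rho)/R'\}.$$
Then $\sigma\in[\ell',\sigma_{\max}]$, and the first inequality in (13) holds.

If $\rho=0$, then $V=P$ and $\sigma=\ell'$, so the second inequality holds too. If $\rho>0$, then $\Lambda'(\rho)=\sigma R'$ and $E_0(\rho)\le\Gamma_L$. Moreover, either $\rho=\rho_1$ and $\sigma=\ell'$, or $\rho=\rho_2$ and $E_0(\rho)=\Gamma_L$. In both cases,
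$$D(V\|P)+(\sigma-\ell')\Gamma_L\le\ell'E_0(\rho)-\rho\sigma R'+(\sigma-\ell')E_0(\rho)\le\sigma F(R').$$

The moment bounds follow from $V/P\le\epsilon^{-\ell}$, $\mathbb E_V[P/V]=1$, $J\ge0$ and $\mathbb E_V2^J\le\epsilon^{-\ell}2^\ell$. The last of these uses (4). ∎

**Lemma V.3.** *For $R>0$, $\ \limsup_n-\frac1n\log P_L(n,\lceil2^{nR}\rceil)\le F(R)$.*

*Proof.* Take any code of large length $n$ and size $\lceil2^{nR}\rceil$, with output law $\mathbb P$. Divide time into blocks of length $\ell$. At the start of block $b$, the uniform distribution on the survivors defines a strategy. Its output law $P_b$ is the true conditional law of the block, and
$$J_b=\log|\mathcal M_{(b-1)\ell}|-\log|\mathcal M_{b\ell}|.$$
Lemma V.2 supplies $V_b$ and $\sigma_b$, both determined by the earlier outputs.

Let $\mathbb V$ be the law that generates block $b$ from $V_b$. Stop after the first block $\eta$ for which $S=\sum_{b\le\eta}\sigma_b$ exceeds $n-\sigma_{\max}$. Then $\eta\ell'\le S\le n$.

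Under $\mathbb V$, the centred sums of the $J_b$ and of the $\log(V_b/P_b)$ are stopped martingales with variance $O(n)$, uniformly over codes. By Chebyshev's inequality and (13), for large $n$ the following both hold with $\mathbb V$-probability at least $1/2$:
$$\sum_{b\le\eta}J_b\le nR'+n^{2/3},\qquad\log\frac{\mathbb V(Y^{\eta\ell})}{\mathbb P(Y^{\eta\ell})}\le nF(R')-(S-\eta\ell')\Gamma_L+n^{2/3}.\tag{14}$$
For large $n$, the first inequality implies $|\mathcal M_{\eta\ell}|>L$.

Condition on such an output prefix and on the true message, and fix $L$ other survivors. There remain $r=n-\eta\ell$ uses. Whatever the outputs, the inputs of these $L+1$ messages fail to agree in at most $\lambda\lceil r/(d+1)\rceil$ of them. Whether they agree at a given use is decided before its erasure is drawn. So all the disagreements are erased with probability at least
$$\epsilon^{\lambda\lceil r/(d+1)\rceil}\ge2^{-(r+d)\Gamma_L},$$
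and then all $L+1$ messages survive.

We have $r\le(S-\eta\ell')+\sigma_{\max}+nd/\ell'$. Summing over the stopped prefixes that satisfy (14) gives
$$-\log\Pr(|\mathcal M_n|>L)\le1+nF(R')+n^{2/3}+\left(\sigma_{\max}+d+\frac{nd}{\ell'}\right)\Gamma_L .$$
Divide by $n$. Let $n\to\infty$, then $\ell\to\infty$, and then $R'\uparrow R$. ∎

Lemmas V.1 and V.3 prove Theorem III.2.

## VI. Conclusion

We found the exact size of optimal erasure-correcting feedback codes under every $(d,k)$-RLL constraint with $d<k$, together with a scheme that needs no prior bound on the number of erasures. For $k=\infty$, $d\ge1$ and random erasures, we found the reliability function at all positive rates in terms of $E_0$.

Two questions remain open. One is a finite-dimensional formula for $E_0$ when $d\ge3$ and (6) fails. The other is the analogue of Theorem III.1 for list decoding.

## Appendix A: Proof of Proposition III.1

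Fix $\rho>0$ and write $w=w_\rho$.

*Upper bound.* Take a strategy of depth $n\ge2d+1$. For $0\le j\le d$, let $\delta_j$ be the probability that the tree sends a 1 after the outputs $?^j$. These events are disjoint, so $\vec\delta\in\Delta_d$.

The output begins with $?^{d+1}$, with some $?^j0$, or with some $?^j1$. In the last case the next $d$ inputs are 0, and they leave $\mu$ unchanged. Conditioning on these beginnings gives
$$\mathbb E[\mu(Y^n)^\rho]\ge\epsilon^{d+1}Z_{n-d-1}+\bar\epsilon\sum_{j=0}^d\epsilon^j\left(\bar\delta_j^{\,1+\rho}Z_{n-j-1}+\delta_j^{1+\rho}Z_{n-j-1-d}\right),\tag{15}$$
where $Z_0=1$. Since $\Phi(w,\vec\delta)\ge1$, induction gives $Z_n\ge c_0w^{-n}$ for some $c_0>0$. Thus $E_0(\rho)\le\log w$.

*Realizable vectors.* The finite-state machine of [5] prescribes $p_i=\Pr(X_i=1\mid y^{i-1})$ as follows. It starts in state $0$ and uses $p_i=\delta_j$ in state $j$. An erasure moves it to state $j+1\bmod(d+1)$, and a received 0 moves it to state $0$. A received 1 is followed by $d$ idle steps with $p_i=0$, and then by state $0$.

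Call $\vec\delta$ *realizable* if strategies of every depth have these conditional probabilities. For such strategies, (15) holds with equality when each $Z_m$ is replaced by $\mathbb E[\mu(Y^m)^\rho]$. If a minimizer of $\Phi(w,\cdot)$ is realizable, induction therefore gives $Z_n=O(w^{-n})$, and so $E_0(\rho)=\log w$.

To build these strategies, treat the points of $[0,1)$ as messages. At time $i$, give the label 1 to a set of ready survivors of measure $p_i\mu(y^{i-1})$. Let $s=\max\{1,i-d\}$. If a 1 was received at one of the times $s,\dots,i-1$, then $p_i=0$ and there is nothing to check. Otherwise the ready survivors have measure $\mu(y^{s-1})-\sum_{u=s}^{i-1}p_u\mu(y^{u-1})$, so the step is possible if
$$\sum_{u=s}^{i}\ p_u\prod_{s\le u'<u,\ y_{u'}=0}\bar p_{u'}\le1.\tag{16}$$
Idle steps can occur only at the start of this window, and we drop them. If the remaining outputs before time $i$ are all erasures, (16) follows from $\vec\delta\in\Delta_d$. If the first of them is a 0, (16) follows from the same inequality for the window that starts one step later. This shows that every $\vec\delta\in\Delta_1$ is realizable.

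Suppose now that $\delta_0\ge\dots\ge\delta_d$. We give two sufficient conditions.

(a) *The vector $\vec\delta$ is realizable if $(d+1)\delta_0\le1+\delta_0^2$.* If $y_u=0$ for some $u<i$ in the window, the terms $u$ and $i$ of (16) sum to at most $p_u+\bar p_u\delta_0\le2\delta_0-\delta_0^2$. There are at most $d-1$ other terms, each at most $\delta_0$.

(b) *For $d=2$, the vector $\vec\delta$ is realizable if $\delta_0\le\bar\delta_0\bar\delta_1$.* Only the output pattern $?0$ remains to be checked. For it, (16) reads $\delta_j\le\bar\delta_0\bar\delta_{j+1}$, with indices modulo $3$. The case $j=0$ is the hypothesis, and $j=1$ follows from the ordering. The hypothesis also gives $\bar\delta_0\ge\frac12$, so $\delta_2\le\bar\delta_0/2\le\bar\delta_0^{\,2}$, which is the case $j=2$.

*The minimizer.* Let $\vec\delta$ minimize $\Phi(w,\cdot)$ over $\Delta_d$. Put
$$q=\epsilon w\in(\epsilon,1),\qquad\beta=w^{d/\rho}>1,\qquad G(\delta)=\bar\delta^{\,\rho}-(\beta\delta)^\rho .$$
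The function $G$ is strictly decreasing. By the Karush–Kuhn–Tucker conditions, there is a $\nu\ge0$ such that $q^jG(\delta_j)\le\nu$ for all $j$, with equality when $\delta_j>0$. Also $\nu=0$ unless $\sum_j\delta_j=1$.

If $\nu=0$, all the $\delta_j$ equal $1/(1+\beta)$. This common value is at most $1/(d+1)$, so (a) applies. (Constant vectors of this kind were shown to be realizable in [4].) For $d=1$, the constant vector with entries $1/(1+\beta)$ always lies in $\Delta_1$, so it is the minimizer. Substituting it into $\Phi=1$ gives the stated equation.

Let $\nu>0$. Then $\sum_j\delta_j=1$ and $\delta_0\ge\dots\ge\delta_d$. Since $G(\delta_0)=\nu>0$, we have $\frac1{d+1}\le\delta_0<\frac12$. Define
$$a=\ln\frac{\bar\delta_0}{\beta\delta_0}>0,\qquad c=\ln\frac{\bar\delta_d}{\bar\delta_0}\ge0 .$$
From $\delta_d\bar\delta_d\le\delta_0\bar\delta_0$ we get $\delta_d\le e^{-c}\delta_0$. Hence, by the convexity of $\sinh$ on $[0,\infty)$,
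$$q^d\le\frac{G(\delta_0)}{G(\delta_d)}\le\frac{\sinh(\rho a/2)}{\sinh(\rho a/2+\rho c)}\le\frac a{a+2c}.\tag{17}$$

*The case (6).* We have $a\le\ln d$ and $c\ge\delta_0-\delta_d\ge\delta_0-\frac1{d+1}$. By (17) and (6),
$$2c\le(\epsilon^{-d}-1)\ln d\le2(d+1)^{-3}.$$
Thus $(d+1)\delta_0\le1+(d+1)^{-2}\le1+\delta_0^2$, and (a) applies.

*The case $d=2$.* Suppose that the hypothesis of (b) fails. Put $x=\bar\delta_0$ and $b=\ln\beta$. Then $1-x>x\bar\delta_1\ge x^2$, so $x<\frac{\sqrt5-1}2<0.62$ and
$$a+b=\ln\frac x{1-x}<0.482 .$$
In particular, $\beta<2$. Since $\delta_1\ge x/2$ and $\delta_1>2-1/x$,
$$\bar\delta_2=\delta_0+\delta_1\ge\max\{1-x/2,\ 3-x-1/x\}\ge1.2\,x .$$
For the last inequality, use the first entry if $x\le10/17$. Otherwise use the second, noting that $2.2x^2-3x+1\le0$ on $[10/17,\,0.62]$. Hence $2c\ge2\ln1.2>0.364$, and (17) gives
$$(1-q^2)(0.846-b)>0.364.\tag{18}$$

On the other hand, $\Phi(w,(\frac13,\frac13,\frac13))\ge1$ and $\beta<2$ imply $1-q\le(w-q)(2/3)^\rho$. Since $w=e^{\rho b/2}$ and $b/2<\ln\frac32$, convexity of the exponential gives
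$$1-q\le\frac{e^{\rho b/2}-1}{(3/2)^\rho-1}\le\frac b{2\ln(3/2)}\le\frac b{0.81}.$$
The left side of (18) is therefore at most
$$(1-q^2)(0.036+0.81q)\le0.036+0.81\cdot\frac2{3\sqrt3}<0.35,$$
a contradiction. So (b) applies, and the proof is complete. ∎

*Remark.* Membership in $\Delta_d$ does not by itself imply realizability. Condition (16) also involves windows that mix erasures with received 0s, and these are not examined in [5].

The distinction matters for large $d$. An admissible sequence has a density of 1s of at most $\frac1{d+1}$. So for fixed $\epsilon\in(0,1)$, the feedback capacity is at most $\bar\epsilon\,h_b(\frac1{d+1})\sim\bar\epsilon\,\frac{\log d}d$. Now take $\delta_j=\frac{\ln d}d$ for $j<\lfloor d/\ln d\rfloor$, and $\delta_j=0$ otherwise. This vector lies in $\Delta_d$ and has $U(\vec\delta)\sim\frac{\log d}d$, which exceeds the capacity for all large $d$.
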